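\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{{\cal E}}

\begin{document}
\sloppy
\centerline{\bf Optimal Rates over All Sequential Designs for the}
\centerline{\bf Generalized Mixed Fractional Stochastic Heat Equation}
\vskip 2em
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} A heat equation on the line is driven by a sum of independent spatial fractional noises with unknown Hurst indices $H_1<\dots<H_m$ and unknown variances. The solution is read at $n$ points of $(0,T]\times[-L,L]$, each chosen after the earlier readings have been seen. For $j\ge2$ we determine the minimax rates for the $j$-th index and variance over all such designs and all estimators. They are governed by the length $L+\sqrt n$. For bounded $L$ the rate for $H_j$ is $n^{-1/2+d}$, $n^{-1/4}(\log n)^{-3/2}$ or $n^{-1/4}$ according as $d=H_j-H_1$ is less than, equal to or greater than $1/4$. One sensor read at equally spaced times attains these rates. For $d>1/4$ we also find the optimal rate at every level of measurement error.
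\vsp
\NI{\bf Keywords:} Stochastic heat equation; Generalized mixed fractional Brownian motion; Sequential design; Fisher information; Minimax rate.
\vsp
\NI{\bf AMS Subject Classification (2020):} 60G22, 62M40, 62L05, 62C20.

\section{Introduction}

Sums of independent fractional Brownian motions describe media whose roughness changes with the scale of observation; see Mishura and Zili (2018). Avetisian and Ralchenko (2020, 2021) studied estimation for the heat equation with a fractional source that depends on space only, and Avetisian and Ralchenko (2023) added a white noise to the source. Prakasa Rao (2025) allowed two fractional components. He estimated one Hurst index when the other is known, and the two variances when both indices are known. In these papers the solution is read at a few times and at many equally spaced sites. The observed interval grows in proportion to the number of readings, and the estimators converge by ergodicity. We ask what can be learned from a shorter interval, possibly a single point, and where and when the readings should be taken.

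The equation is
\begin{equation}
\Big(\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}\Big)(t,x)=\sum_{j=1}^m\sigma_j\dot W^{H_j}_x,\qquad u(0,x)=0,\qquad t>0,\ x\in\R.
\end{equation}
Here $W^{H_1},\dots,W^{H_m}$ are independent two-sided fractional Brownian motions. Their number $m\ge2$ is known. The indices $0<H_1<\dots<H_m<1$ and the constants $\sigma_j>0$ are all unknown. An observer reads $u$ at $n$ points of $(0,T]\times[-L,L]$, where $T>0$ is fixed and $L\in[0,n]$ may depend on $n$. Each point may depend on the earlier readings.

Put $d_j=H_j-H_1$, $R=L+\sqrt n$ and $\Omega=4n/R$. Our main result, Theorem 5.1, states that for $j\ge2$ the minimax rate for $H_j$, over all designs and all estimators, is
\begin{equation}
\rho_j=\begin{cases}
n^{-1/2}\,\Omega^{2d_j}&\text{if }d_j<1/4,\\
R^{-1/2}(\log\Omega)^{-3/2}&\text{if }d_j=1/4,\\
R^{-1/2}&\text{if }d_j>1/4.
\end{cases}
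\end{equation}
When $L\le\sqrt n$, it is attained by one sensor read at equally spaced times. No array of sensors, moving sensor or adaptive rule does better by more than a constant factor. Widening the interval starts to improve the rate only when $L$ exceeds the order $\sqrt n$, and the rate $n^{-1/2}$ is possible only when $L$ is of order $n$. Theorem 6.1 treats readings with errors of standard deviation $\varepsilon$. For $d_j>1/4$ the rate remains $R^{-1/2}$, with $\sqrt n$ in the definition of $R$ replaced by $\sqrt{\min\{n,\log(n/\varepsilon^2)\}}$.

The situation is different when the sum $\sum_j\sigma_jW^{H_j}$ is itself observed on a bounded interval. A component with $d_j>1/4$ then cannot be estimated consistently (Cheridito (2001), van Zanten (2007)). For gaps below $1/4$, Mies and Podolskij (2023) obtained the rate $n^{-1/2+2d_j}$. By (1.2), the temperature at one point over an arbitrarily short time reveals more than this. Likelihood theory for directly observed sums on regular grids is developed in Cai and Shang (2026) and Al-Harby and Mliki (2026). For a heat equation with space-time white noise, Hildebrandt and Trabs (2021) showed how the rates depend on the shape of a rectangular grid. We know of no earlier lower bound for (1.1) that is valid for all designs.

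The lower bound has two ingredients. The first is an inequality which reduces the Fisher information of a sequential design to a Christoffel function of the selected points (Theorem 2.1). We do not know a reference for it; limits to adaptivity for mean parameters were studied by Arias-Castro et al.\ (2013). The second is a bound of order $R$ for this function, whatever the points are (Theorem 3.1). It rests on counting sign changes under the heat flow. That idea goes back to Sturm and was applied to sums of Gaussians by Kalai et al.\ (2010). Darrow (2026, Section 8) used it to control such sums away from their centers. Our Theorem 2.2 is a version of his estimates, proved here in the form we need. For the upper bound we combine three known devices: comparison of variances at several times, as in Avetisian and Ralchenko (2023) and Prakasa Rao (2025), the Chebyshev substitution for moment problems, and Prony's annihilating polynomials.

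\section{Preliminaries}

Let $G(t,x)=(2\pi t)^{-1/2}\exp\{-x^2/(2t)\}$ and $g_{t,x}(y)=\int_0^tG(s,y-x)\,ds$. The solution of (1.1) is $u(t,x)=\sum_j\sigma_j\int g_{t,x}\,dW^{H_j}$. Write $\hat g(\xi)=\int e^{-i\xi y}g(y)\,dy$. By the spectral formula for fractional Wiener integrals (Pipiras and Taqqu (2000)), $u$ is a centered Gaussian field with
\begin{equation}
{\rm Cov}(u(t,x),u(s,z))=\int\hat g_{t,x}\,\overline{\hat g_{s,z}}\,f\,d\xi,\qquad
\hat g_{t,x}(\xi)=\frac{2}{\xi^2}\big(1-e^{-t\xi^2/2}\big)e^{-ix\xi},
\end{equation}
where
\[
f=f_\theta=\sum_{j=1}^mf_j,\qquad f_j(\xi)=\sigma_j^2c_{H_j}|\xi|^{1-2H_j},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\]
The parameter is $\theta=(\log\sigma_j^2,H_j)_{j\le m}$. Fix $0<\kappa<1/(m+1)$ and let $\Theta$ be the compact convex set defined by
\[
|\log\sigma_j^2|\le1/\kappa,\qquad H_1\ge\kappa,\qquad H_{j+1}-H_j\ge\kappa,\qquad H_m\le1-\kappa.
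\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,\kappa,T$, and $A\asymp B$ means $cB\le A\le CB$. We always take $n$ large. With $\beta=1-2\kappa<1$ we have
\begin{equation}
f(1)\asymp1,\qquad \frac{f(\xi)}{f(\omega)}\le\max\Big\{\Big|\frac\xi\omega\Big|,\Big|\frac\omega\xi\Big|\Big\}^\beta,\qquad \xi,\omega\ne0.
\end{equation}

The readings are
\[
Y_k=u(t_k,x_k)+\varepsilon\eta_k,\qquad k=1,\dots,n,
\]
where $\varepsilon\in[0,1]$ is known and may depend on $n$. The $\eta_k$ are independent standard normal variables, independent of $u$. A {\it design} is a rule that selects $(t_k,x_k)\in(0,T]\times[-L,L]$ as a measurable function of $Y_1,\dots,Y_{k-1}$. Randomized rules are covered by conditioning on the randomization. When $\varepsilon=0$ we may and do assume that no point is selected twice. Put
\[
\Lambda=\min\{n,\log(n/\varepsilon^2)\},\qquad R=L+\sqrt\Lambda,
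\]
with $\Lambda=n$ if $\varepsilon=0$. Then $\log n\le\Lambda\le n$ and $1\le R\le2n$.

Let $\cal H$ be the direct sum of the real Hilbert space $\{F\in L^2(f\,d\xi):F(-\xi)=\overline{F(\xi)}\}$ and $\R^n$. To the $k$-th reading we attach the vector ${\bf g}_k=(\hat g_{t_k,x_k},\varepsilon{\bf 1}_k)$, where ${\bf 1}_k$ is the $k$-th unit vector. These vectors are linearly independent. For $\varepsilon=0$ this holds because exponentials of distinct polynomials without constant term are linearly independent. Let $e_1,\dots,e_n$ be their Gram--Schmidt orthonormalization, and let $F_k$ be the first component of $e_k$. Define
\begin{equation}
K(\xi)=f(\xi)\sum_{k=1}^n|F_k(\xi)|^2,\qquad\text{so that}\qquad\int K\,d\xi\le n.
\end{equation}
The function $K$ is the reciprocal Christoffel function of the design, weighted by $f$. It describes how the readings are spread over the frequencies.

By induction on $k$, the conditional law of $u$ given the first $k$ readings is the Gaussian law that it would have if the points had been fixed in advance. Hence the density $p_\theta(y)$ of the readings is the centered normal density with covariance matrix $(\langle{\bf g}_k,{\bf g}_l\rangle)$, formed from the points that the design selects for the data $y$. For a direction $v=(\alpha_j,h_j)_{j\le m}\in\R^{2m}$, put
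\[
I_\theta(v)=E_\theta(\partial_v\log p_\theta)^2,\qquad M=\partial_v\log f_\theta.
\]
\vsp
\NI{\bf Theorem 2.1} For every design, every $\theta\in\Theta$ and every $v$,
\[
I_\theta(v)\le E_\theta\int M^2K\,d\xi.
\]
\NI{\bf Proof:} Let $M$ act on $\cal H$ by multiplication in the first component and as zero in the second. Since $M$ grows at most logarithmically at $0$ and $\infty$, we have $Me_k\in\cal H$. The right side of the inequality is $\sum_kE\|Me_k\|^2$, which we may assume to be finite.

Let ${\cal F}_k=\sigma(Y_1,\dots,Y_k)$. Let $Z_k$ be $Y_k$ centered and scaled by its conditional mean and standard deviation given ${\cal F}_{k-1}$. Then $Z_k$ is standard normal and independent of ${\cal F}_{k-1}$, while $e_k$ is ${\cal F}_{k-1}$-measurable. Put $M_{kl}=\langle e_k,Me_l\rangle$ and $\zeta_k=\sum_{l\le k}Z_lMe_l$. Differentiation of the normal density gives
\[
\partial_v\log p_\theta=\frac12\sum_{k,l}M_{kl}Z_kZ_l-\frac12\sum_kM_{kk}
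=\sum_k\Big[\frac12M_{kk}(Z_k^2-1)+Z_k\langle e_k,\zeta_{k-1}\rangle\Big].
\]
The summands are square integrable martingale differences, so
\begin{equation}
I_\theta(v)=\sum_kE\Big[\frac12M_{kk}^2+\langle e_k,\zeta_{k-1}\rangle^2\Big].
\end{equation}
Let $\Pi_k$ be the projection onto the orthogonal complement of $e_1,\dots,e_k$. From $\Pi_k\zeta_k=\Pi_k\zeta_{k-1}+Z_k\Pi_kMe_k$ we get
\[
E\big(\|\Pi_k\zeta_k\|^2\,\big|\,{\cal F}_{k-1}\big)=\|\Pi_{k-1}\zeta_{k-1}\|^2-\langle e_k,\zeta_{k-1}\rangle^2+\|\Pi_kMe_k\|^2.
\]
Take expectations and sum over $k$. Since $\zeta_0=0$,
\[
\sum_kE\langle e_k,\zeta_{k-1}\rangle^2\le\sum_kE\|\Pi_kMe_k\|^2\le\sum_kE\big(\|Me_k\|^2-M_{kk}^2\big).
\]
Substitution in (2.4) completes the proof.
\vsp
The next result limits how far cancellation can carry a sum of Gaussians from its centers. The coefficients are unrestricted.
\vsp
\NI{\bf Theorem 2.2} Let $w(y)=\sum_{i=1}^Nb_iG(\tau_i,y-x_i)$, where $b_i\in\R$, $0<\tau_i\le\tau$ and $|x_i|\le L$. Then
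\[
|w(y)|\le\|w\|_\infty\exp\Big\{-\frac{(|y|-L)^2}{8\tau}\Big\}\qquad\text{for }|y|\ge L+7\sqrt{N\tau}.
\]
\NI{\bf Proof:} After reflection, translation and scaling, we may assume that $\tau=1$ and that all $x_i\le0$. We must show that $|w(y)|\le\|w\|_\infty e^{-y^2/8}$ for $y\ge7\sqrt N$.

Set $G(s,y)=0$ for $s\le0$. For $y>0$ the function $s\mapsto G(s,y)$ is then bounded and continuous. By the strong Markov property, $G(\tau_i,y-x_i)=E\,G(\tau_i-S_i,y)$, where $S_i$ is the time at which a Brownian motion started at $x_i$ first reaches $0$.

We replace the Brownian motions by simple random walks with space step $\delta$ and time step $\delta^2$, absorbed at $0$. The $i$-th walk has weight $b_i$ and starts at step $k_i\ge0$ from the site $-j_i\delta<0$. We choose $j_i+k_i$ even, with $k_i\delta^2\to1-\tau_i$ and $-j_i\delta\to x_i$ as $\delta\to0$. Let $\nu_k$ be the expected weight absorbed at step $k$. The hitting times converge in law, so for each $y>0$
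\[
w_\delta(y):=\sum_{k\delta^2<1}\nu_kG(1-k\delta^2,y)\to w(y)\qquad\text{as }\delta\to0.
\]

The sequence $(\nu_k)$ has at most $2N$ sign changes. To see this, form a list at each step. It contains first the weights already absorbed, in chronological order. These are followed by the expected weights $p_1,p_2,\dots$ at the negative sites of the current parity, in order of distance from $0$. One step of the walks replaces the second part by $p_1/2,(p_1+p_2)/2,(p_2+p_3)/2,\dots$, and at every other step the first of these entries is absorbed. This amounts to splitting entries into equal halves and adding neighbors, which creates no sign changes. Starting a new walk alters one entry and creates at most two. This proves the assertion.

Put $z=e^{-1/(2s)}$ for $0<s\le1$, and $z_0=e^{-1/2}$. In this variable
\[
V_r:=w_\delta(\sqrt{r+1})=\int z^r\,d\mu(z),\qquad r\ge0,
\]
where $\mu$ is a finitely supported signed measure on $(0,z_0]$ with $q\le2N$ sign changes. Choose $z_1,\dots,z_q\in(0,z_0)$ at these sign changes, and let $\pi_i(z)=\prod_{l\le i}(z-z_l)$. Then $\pi_q\,d\mu$ has constant sign. Newton's interpolation formula reads
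\[
z^r=\sum_{i<q}D_i\pi_i(z)+D_q(z)\pi_q(z).
\]
For real $r\ge q$, the divided differences satisfy $|D_i|\le r^iz_0^{r-i}/i!$ for all $i\le q$. Also $|\int\pi_i\,d\mu|\le2^iV^*$, where $V^*=\max\{|V_0|,|V_1|,\dots,|V_{2N}|\}$. The constant sign gives $|\int D_q\pi_q\,d\mu|\le\sup|D_q|\,|\int\pi_q\,d\mu|$. Therefore
\[
|V_r|\le V^*e^{-r/2}\sum_{i\le2N}\frac{(2\sqrt e\,r)^i}{i!}\le V^*(8\sqrt e)^{2N}e^{-r/4}.
\]
Let $\delta\to0$ with $r=y^2-1$. We obtain $|w(y)|\le\|w\|_\infty\exp\{6N-y^2/4\}$, and $6N\le y^2/8$ for $y\ge7\sqrt N$.

\section{Information in an arbitrary design}

A record of the noise on an interval of length $R$ contains about $R$ degrees of freedom in each unit band of frequencies. We show that no set of $n$ readings contains more, up to a constant.
\vsp
\NI{\bf Theorem 3.1} For every choice of the $n$ points and every $\theta\in\Theta$,
\[
K(\xi)\le CR\max\{1,|\xi|^{-\beta}\},\qquad0<|\xi|\le n.
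\]
\NI{\bf Proof:} Consider real combinations $g=\sum_kb_kg_{t_k,x_k}$ with
\begin{equation}
\int|\hat g|^2f\,d\xi+\varepsilon^2\sum_kb_k^2\le1.
\end{equation}
Treating real and imaginary parts separately, we have $K(\xi)\le2f(\xi)\sup_g|\hat g(\xi)|^2$. Put $\xi_*=\max\{|\xi|,1/R\}$. By (2.2) it is enough to prove that
\begin{equation}
|\hat g(\xi)|^2\le CR/f(\xi_*),\qquad|\xi|\le n.
\end{equation}
Let $\tilde g=g*G(n^{-2},\cdot)$ and $\tau=T+1$. We first show that
\begin{equation}
|\tilde g(y)|\le C\exp\Big\{3\Lambda-\frac{(|y|-L)^2}{8\tau}\Big\}\qquad\text{for }|y|\ge L+10\sqrt{\Lambda\tau}.
\end{equation}

Suppose that $\Lambda=n$. By the heat equation,
\[
\tilde g''(y)=2\sum_kb_k\big[G(t_k+n^{-2},y-x_k)-G(n^{-2},y-x_k)\big],
\]
which is a sum of $2n$ Gaussians. Fourier inversion, the Cauchy--Schwarz inequality, (3.1) and (2.2) give
\[
\|\tilde g''\|_\infty\le\Big(\int\xi^4e^{-\xi^2/n^2}f(\xi)^{-1}d\xi\Big)^{1/2}\le Cn^3.
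\]
Apply Theorem 2.2 to $\tilde g''$ and integrate twice from $\pm\infty$. This yields (3.3).

Suppose that $\Lambda<n$. Then (3.1) gives $\sum_k|b_k|\le\sqrt n/\varepsilon=e^{\Lambda/2}$. Moreover $G(s,y-x_k)\le G(\tau,|y|-L)$ for $s\le\tau$ and $|y|\ge L+\sqrt\tau$. Again (3.3) follows.

Put $B=10\sqrt\tau$. By (3.3), $\int_{|y|\ge BR}|\tilde g|\,dy\le Ce^{-\Lambda}\le C/n$. Fix a smooth compactly supported function $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $[-B,B]$. Split $\tilde g$ into $\tilde g\,\psi(\cdot/R)$ and the remainder. For $|\xi|\le n$ we get
\[
e^{-1/2}|\hat g(\xi)|\le|\hat{\tilde g}(\xi)|\le\frac R{2\pi}\int|\hat\psi(R(\xi-\omega))|\,|\hat g(\omega)|\,d\omega+\frac Cn.
\]
By the Cauchy--Schwarz inequality and (3.1),
\begin{equation}
|\hat g(\xi)|^2\le CR\int\frac{|\hat\psi(s)|^2}{f(\xi-s/R)}\,ds+\frac C{n^2}.
\end{equation}
With $X=R\xi$ we have $R\xi_*=\max\{|X|,1\}\le1+|s|+|X-s|$ and $|X-s|\le(1+|s|)R\xi_*$. Hence (2.2) implies
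\[
\frac{f(\xi_*)}{f(\xi-s/R)}\le(1+|s|)\big(1+|X-s|^{-\beta}\big).
\]
Since $\beta<1$ and $\hat\psi$ decreases rapidly, the integral in (3.4) is at most $C/f(\xi_*)$. Finally $f(\xi_*)\le Cn$, because $1/(2n)\le\xi_*\le n$. This proves (3.2).
\vsp
For $v=(\alpha_j,h_j)_{j\le m}$ and $\xi>0$, define $\lambda_j(\xi)\ge0$ by
\[
\lambda_j(\xi)^2=(\alpha_j-2h_j\log\xi)^2+h_j^2.
\]
Observe that $\lambda_j(\xi')\le(1+2|\log(\xi'/\xi)|)\lambda_j(\xi)$. When $\varepsilon=0$, the number $\Omega=4n/R$ lies in $[2,4\sqrt n]$, and we put
\begin{equation}
J_\theta(v)=R\sum_{j=1}^m\int_1^\Omega\xi^{-4d_j}\lambda_j(\xi)^2\,d\xi.
\end{equation}
The range $1\le\xi\le2$ shows that $J_\theta(v)\ge cR|v|^2$.
\vsp
\NI{\bf Theorem 3.2} The following bounds hold for every design and every $\theta\in\Theta$.\\
(i) If $\varepsilon=0$ and $h_1=0$, then $I_\theta(v)\le CJ_\theta(v)$.\\
(ii) Let $\varepsilon\in[0,1]$ and $d>1/4$. If $v$ involves only components with $d_j\ge d$, then $I_\theta(v)\le C_dR|v|^2$, where $C_d$ may also depend on $d$.
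\vsp
\NI{\bf Proof:} We have $M=\sum_j(f_j/f)\,\partial_v\log f_j$ and $f_j/f\le\min\{1,f_j/f_1\}$. Hence
\[
M(\xi)^2\le C\sum_j\min\{1,|\xi|^{-4d_j}\}\lambda_j(|\xi|)^2.
\]
By Theorem 3.1, the frequencies $|\xi|\le1$ contribute at most $CR|v|^2$ to $\int M^2K$. For any $A\in[1,n]$, we use Theorem 3.1 on $1\le|\xi|\le A$ and (2.3) on $|\xi|>A$. Theorem 2.1 then gives
\[
I_\theta(v)\le CR|v|^2+C\sum_j\Big[R\int_1^A\xi^{-4d_j}\lambda_j(\xi)^2d\xi+n\sup_{\xi\ge A}\xi^{-4d_j}\lambda_j(\xi)^2\Big].
\]
For (i), take $A=\Omega$. For each $j$, either $d_j\ge\kappa$ or $\lambda_j$ is constant, so the supremum is at most $C\Omega^{-4d_j}\lambda_j(\Omega)^2$. Since $n=R\Omega/4$, the last term is at most $CR\int_{\Omega/2}^\Omega\xi^{-4d_j}\lambda_j(\xi)^2d\xi$.

For (ii), take $A=n$. The integral is at most $C_d|v|^2$, and the last term is at most $C|v|^2n^{1-4d}\log^2n$.

\section{Estimation of $H_1,\dots,H_m$ and $\sigma_1^2,\dots,\sigma_m^2$ when all are unknown}

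We now give non-adaptive designs that match Theorem 3.2. The {\it symbol} of a linear combination $\sum_ib_iu(t_i,x_i)$ is the function $\sum_ib_i\hat g_{t_i,x_i}$. We construct combinations $X_{l,a}$, for $0\le l\le\ell$, whose symbols $F_{l,a}$ are concentrated at frequencies of order $2^l$. The same combinations, denoted by $X^{(k)}_{l,a}$, are formed from each of the fields
\[
u_k(t,x)=2^{k/2}u(2^{-k}t,2^{-k/2}x),\qquad k=0,\dots,2m-1.
\]
By (2.1), $u_k$ has the law of $u$ with each $\sigma_j^2$ replaced by $2^{-kH_j}\sigma_j^2$.
\vsp
\NI{\it One sensor, used when $L\le\sqrt\Lambda$.} Put
\[
p=\lfloor4^{-m}\Lambda\rfloor-1,\qquad\Delta=\frac T{2p+2},\qquad\ell=\lfloor\log_4p\rfloor,\qquad q_l=\lfloor4^{-l}p\rfloor,
\]
and $D_i=u((i+2)\Delta,0)-2u((i+1)\Delta,0)+u(i\Delta,0)$. Let $T_a$ be the Chebyshev polynomial of degree $a$, and write $T_a(2z-1)=\sum_{i=0}^a\tau_{a,i}z^i$. Define
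\[
X_{l,a}=q_l\,\Delta^{-3/4}\sum_{i=0}^a\tau_{a,i}D_{q_l+i},\qquad1\le a\le p.
\]
All the $X^{(k)}_{l,a}$ are determined by $u(\cdot,0)$ at $4^m(p+1)\le\Lambda$ equally spaced times in $(0,T]$. Put $s=\Delta\xi^2/2$ and $\chi(s)=(1-e^{-s})/s$, and define $\phi\in[0,\pi)$ by $\cos\phi=2e^{-s}-1$. Then (2.1) gives
\begin{equation}
F_{l,a}(\xi)=-\Delta^{1/4}\,q_ls\,\chi(s)^2e^{-q_ls}\cos a\phi.
\end{equation}
\vsp
\NI{\it An array, used when $L>\sqrt\Lambda$.} Put $\ell=\lfloor\log_2(n/L)\rfloor$, $s_l=4^{-l}T/3$ and $x_{l,a}=12ma\,2^{-l}$, for $1\le a\le p_l=\lfloor2^lL/(12m)\rfloor$. Define
\[
X_{l,a}=2^{3l/2}\big[u(3s_l,x_{l,a})-2u(2s_l,x_{l,a})+u(s_l,x_{l,a})\big].
\]
The $X^{(k)}_{l,a}$ require at most $6m\sum_lp_l\le n$ points, and
\begin{equation}
F_{l,a}(\xi)=2^{-l/2}\Psi(2^{-l}\xi)e^{-ix_{l,a}\xi},\qquad\Psi(w)=-\frac2{w^2}\big(1-e^{-Tw^2/6}\big)^2e^{-Tw^2/6}.
\end{equation}

In either case, put
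\[
Q_{l,k}=\frac1{R4^l}\sum_a\big(X^{(k)}_{l,a}\big)^2,\qquad\mu_{l,k}(\theta)=E_\theta Q_{l,k},\qquad\EE_{l,k}=\frac{Q_{l,k}}{\mu_{l,k}(\theta)}-1.
\]
In the rest of this section, arrays indexed by $(l,k)$ carry the inner product $\langle y,y'\rangle=\sum_{l,k}R2^ly_{l,k}y'_{l,k}$ and the associated norm.
\vsp
\NI{\bf Theorem 4.1} (i) We have
\[
\mu_{l,k}(\theta)=\sum_{j=1}^mA_{l,j}z_j^k,\qquad A_{l,j}=\sigma_j^24^{-lH_j}\gamma_l(H_j),\qquad z_j=2^{-H_j},
\]
where $\gamma_l$ is a known function with $\gamma_l\asymp1$ and $|\gamma_l'|+|\gamma_l''|\le C$ on $[\kappa,1-\kappa]$.\\
(ii) For each $k$, the covariance matrix $\Sigma$ of the family $\{f(2^l)^{-1/2}X^{(k)}_{l,a}\}_{l,a}$ has operator norm at most $C$.\\
(iii) For every non-random array $y$, we have $E_\theta\langle y,\EE\rangle^2\le C\|y\|^2$.
\vsp
\NI{\bf Proof:} Write $w_l=2^{-l}|\xi|$, $\varrho(w)=w^2+w^{-2}$ and $S_l=\sum_a|F_{l,a}|^2$. We first show that, for all real $b_a$,
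\begin{equation}
\int\varrho(w_l)\Big|\sum_ab_aF_{l,a}\Big|^2d\xi\le C\sum_ab_a^2,
\end{equation}
and that
\begin{equation}
cR2^l\le\int S_l\,d\xi\le\int\varrho(w_l)S_l\,d\xi\le CR2^l.
\end{equation}

For one sensor, $R\asymp\sqrt p$ and $q_ls\asymp w_l^2$. On $\xi>0$ we have $d\xi=(2\Delta)^{-1/2}\chi(s)^{1/2}e^{s/2}d\phi$. By (4.1), the left side of (4.3) equals
\[
\sqrt2\int_0^\pi\varrho(w_l)(q_ls)^2\chi(s)^{9/2}e^{-(2q_l-1/2)s}\Big|\sum_ab_a\cos a\phi\Big|^2d\phi.
\]
The factor before the last square is bounded, because $q_l\ge1$ and $\chi\le1$. Orthogonality of the cosines gives (4.3). The upper bound in (4.4) follows from $S_l\le p\Delta^{1/2}(q_ls)^2e^{-2q_ls}$. For the lower bound, consider the set where $1/2\le q_ls\le1$, whose measure is of order $2^l$. On this set $\chi(s)\ge c$ and $\sin^2\phi=4e^{-s}(1-e^{-s})\ge c/p$. Hence
\[
\sum_{a=1}^p\cos^2a\phi\ge\frac p2-\frac1{2\sin\phi}\ge\frac p4,
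\]
and so $S_l\ge c\sqrt p$ there.

For the array, $R\asymp L$ and $\varrho(w)\Psi(w)^2\le Ce^{-cw^2}$. Substitute $w=2^{-l}\xi$ and apply Parseval's identity on each period of $\sum_ab_ae^{-12imaw}$. This gives (4.3). The bounds (4.4) follow from $S_l=2^{-l}p_l\Psi(w_l)^2$.

By (2.1) and the scaling of $u_k$, the formula in (i) holds with
\[
\gamma_l(H)=\frac{c_H}{R2^l}\int S_l\,w_l^{1-2H}d\xi.
\]
The upper bounds for $\gamma_l$ and its derivatives follow from (4.4). So does the lower bound, since $(\int S_l)^2\le\int S_lw_l^{1-2H}\cdot\int S_lw_l^{2H-1}$.

For (ii), let $U_l=\sum_ab_{l,a}F_{l,a}$. The spectral density of the noise in $u_k$ is at most $f$, and $f(\xi)/f(2^l)\le w_l+w_l^{-1}$. The sum $\sum_l(w_l+w_l^{-1})^{-1}$ is bounded in $\xi$. By the Cauchy--Schwarz inequality and (4.3),
\[
b^\top\Sigma b\le\int\Big(\sum_l(w_l+w_l^{-1})^{1/2}|U_l|\Big)^2d\xi\le C\sum_l\int\varrho(w_l)|U_l|^2d\xi\le C|b|^2.
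\]

For (iii), it is enough to treat each $k$ separately. Let $\tilde X_{l,a}$ be the normalized variables in (ii). Then
\[
\frac{Q_{l,k}}{\mu_{l,k}}=\nu_l\sum_a\tilde X_{l,a}^2,\qquad\nu_l=\frac{f(2^l)}{R4^l\mu_{l,k}}\asymp\frac1{R2^l},\qquad\nu_l\sum_aE\tilde X_{l,a}^2=1.
\]
Let $D$ be the diagonal matrix with entry $R2^ly_{l,k}\nu_l$ at position $(l,a)$. The variance of $\sum_lR2^ly_{l,k}\EE_{l,k}$ is
\[
2\,{\rm tr}(D\Sigma D\Sigma)\le2\|\Sigma\|\,{\rm tr}(D^2\Sigma)=2\|\Sigma\|\sum_l(R2^ly_{l,k})^2\nu_l\le C\|y\|^2.
\]
\vsp
The moments $\mu_{l,k}$ determine the parameters in a stable way.
\vsp
\NI{\bf Theorem 4.2} Let $\theta,\theta'\in\Theta$, $v=\theta'-\theta$ and $\delta_l=\max_k|\log\mu_{l,k}(\theta')-\log\mu_{l,k}(\theta)|$.\\
(i) We have $|v|\le C\delta_0$.\\
(ii) If $\max_l\delta_l\le c/(\ell+1)$, then $4^{-ld_j}\lambda_j(2^l)\le C\delta_l$ for all $j$ and $l$. Here $d_j$ refers to $\theta$ and $\lambda_j$ to $v$.
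\vsp
\NI{\bf Proof:} Primes refer to $\theta'$. Since $\Theta$ is bounded, we may assume that $\delta_0$ is small. Suppose that $\delta_l\le1$, and let $P$ be a monic polynomial of degree less than $2m$ with roots in $[0,1]$. Theorem 4.1(i) gives
\begin{equation}
\Big|\sum_iA_{l,i}P(z_i)-\sum_iA'_{l,i}P(z'_i)\Big|\le C4^{-lH_1}\delta_l.
\end{equation}
Take $l=0$ and $P(z)=\prod_{i\ne j}(z-z_i)\prod_i(z-z_i')$. We get $\prod_i|z_j-z_i'|\le C\delta_0$, so each $H_j$ is within $\kappa/3$ of some $H'_i$. Both families are increasing with gaps at least $\kappa$, which forces $i=j$.

It follows that $P_j(z)=\prod_{i\ne j}(z-z_i)(z-z_i')$ is bounded away from zero at $z_j$ and at $z_j'$. Apply (4.5) first to $(z-z_j')P_j(z)$ and then to $P_j$. This gives $A_{l,j}|z_j-z_j'|+|A'_{l,j}-A_{l,j}|\le C4^{-lH_1}\delta_l$, and hence
\begin{equation}
|h_j|+|A'_{l,j}/A_{l,j}-1|\le C4^{ld_j}\delta_l.
\end{equation}
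By Theorem 4.1(i), we also have
\begin{equation}
\log(A'_{l,j}/A_{l,j})=\alpha_j-2h_j\log2^l+O(|h_j|).
\end{equation}
Whenever the left side of (4.7) is bounded, it is at most $C|A'_{l,j}/A_{l,j}-1|$ in absolute value. It is bounded for $l=0$, and (i) follows from (4.6) and (4.7). Under the hypothesis of (ii), part (i) and (4.7) show that it is bounded for every $l\le\ell$. Then (4.6) and (4.7) give (ii).
\vsp
Suppose now that $\varepsilon=0$. Let $\hat\theta_n$ be a measurable minimizer over $\theta'\in\Theta$ of
\[
\|\log Q-\log\mu(\theta')\|^2=\sum_{l,k}R2^l\big(\log Q_{l,k}-\log\mu_{l,k}(\theta')\big)^2.
\]
The symbols $O_P$ and $o_P$ below are uniform in $\theta\in\Theta$ and in $L\in[0,n]$.
\vsp
\NI{\bf Theorem 4.3} If $\varepsilon=0$, then $J_\theta(\hat\theta_n-\theta)=O_P(1)$ under $P_\theta$.
\vsp
\NI{\bf Proof:} Here $R\ge\sqrt n$, $2^\ell\asymp\Omega$ and $\ell\le C\log n$. Theorem 4.1(iii) gives $E\EE_{l,k}^2\le C/(R2^l)$. Hence $\|\EE\|=O_P(\sqrt{\ell+1})$ and $\max_{l,k}|\EE_{l,k}|=O_P(R^{-1/2})$. The array $\EE^*=\log Q-\log\mu(\theta)=\log(1+\EE)$ therefore satisfies $\|\EE^*-\EE\|=o_P(1)$.

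Put $v=\hat\theta_n-\theta$ and $y=\log\mu(\hat\theta_n)-\log\mu(\theta)$. By the definition of $\hat\theta_n$,
\begin{equation}
\|y\|^2\le2\langle\EE^*,y\rangle.
\end{equation}
Thus $\|y\|=O_P(\sqrt{\ell+1})$. Since $\sum_lR2^l\delta_l^2\le\|y\|^2$, the hypothesis of Theorem 4.2(ii) holds with probability tending to one. On that event,
\begin{equation}
|v|\le CR^{-1/2}\|y\|,\qquad J_\theta(v)\asymp\sum_{j,l}R2^l4^{-2ld_j}\lambda_j(2^l)^2\le C\|y\|^2.
\end{equation}

It remains to show that $\|y\|=O_P(1)$. Write $y=\partial_v\log\mu(\theta)+r$. On the same event $(\ell+1)|v|$ is bounded. So, along the segment from $\theta$ to $\hat\theta_n$, the term $A_{l,j}z_j^k$ is a fraction of order $4^{-ld_j}$ of $\mu_{l,k}$. The first two derivatives of its logarithm along the segment are $O(\lambda_j(2^l))$ and $O(h_j^2)$. Taylor's formula and Theorem 4.2(ii) give
\[
|r_{l,k}|\le C\sum_j4^{-ld_j}\lambda_j(2^l)^2\le C(\ell+1)|v|\,\delta_l,
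\]
and hence $\|r\|\le C(\ell+1)|v|\,\|y\|$.

Let $\Pi$ be the orthogonal projection onto the range of the derivative of $\log\mu$ at $\theta$. This space is non-random and has dimension at most $2m$. Theorem 4.1(iii) therefore gives $\|\Pi\EE^*\|=O_P(1)$. By (4.8),
\[
\|y\|^2\le2\|\Pi\EE^*\|(\|y\|+\|r\|)+2\|\EE^*\|\,\|r\|\le\Big[O_P(1)+O_P\big((\ell+1)^2R^{-1/2}\big)\Big]\|y\|.
\]
Thus $\|y\|=O_P(1)$, and (4.9) completes the proof.

\section{Optimal rates for $H_j$ and $\sigma_j^2$ when the readings are exact}

Fix $\theta$ in the interior of $\Theta$ and let $B_n=\{\theta'\in\Theta:|\theta'-\theta|\le R^{-1/4}\}$. Let $\vartheta$ be one of the parameters $H_j$, $\sigma_j^2$. We say that $r_n$ is the {\it optimal rate} for $\vartheta$ at $\theta$ if the following two statements hold.

(a) There is $c_\theta>0$ such that, for all large $n$, every design and every estimator $\tilde\vartheta$ satisfy
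\[
\sup_{\theta'\in B_n}P_{\theta'}\big(|\tilde\vartheta-\vartheta(\theta')|\ge c_\theta r_n\big)\ge\frac13.
\]

(b) There are designs and estimators $\hat\vartheta_n$, not depending on $\theta$, such that
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta'\in B_n}P_{\theta'}\big(|\hat\vartheta_n-\vartheta(\theta')|>Ar_n\big)=0.
\]
\vsp
\NI{\bf Theorem 5.1} Let $\varepsilon=0$ and $2\le j\le m$, and let $L=L_n\in[0,n]$ be any sequence. The optimal rate for $H_j$ at $\theta$ is $\rho_j$, as defined in (1.2). The optimal rate for $\sigma_j^2$ is $\rho_j\log\Omega$ if $d_j\le1/4$, and $\rho_j$ if $d_j>1/4$.

The lower bounds hold even if the other $m-1$ components have known parameters. The upper bounds are attained simultaneously by $\hat\theta_n$, which uses one sensor at equally spaced times whenever $L\le\sqrt n$.
\vsp
\NI{\bf Proof:} Let $J_j(\alpha,h)$ be the $j$-th summand of (3.5), including the factor $R$. Up to constants that also depend on $d_j$,
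\[
J_j(\alpha,h)\asymp\begin{cases}
n\Omega^{-4d_j}\big[(\alpha-2h\log\Omega)^2+h^2\big]&\text{if }d_j<1/4,\\
R\big[\alpha^2\log\Omega+h^2\log^3\Omega\big]&\text{if }d_j=1/4,\\
R\big[\alpha^2+h^2\big]&\text{if }d_j>1/4.
\end{cases}
\]
The first line follows from the substitution $\xi=\Omega w$, the second from $w=\log\xi$, and the third from convergence of the integral at infinity. Consequently, on the ellipse $\{J_j\le1\}$ the maxima of $|h|$ and $|\alpha|$ have the orders stated for $H_j$ and $\sigma_j^2$ respectively.

Since $R^{-1/4}\log\Omega$ is bounded, $J_{\theta'}\asymp J_\theta$ for $\theta'\in B_n$. Statement (b) now follows from Theorem 4.3.

For (a), let $v^*$ involve only the $j$-th component and maximize $|h|$, respectively $|\alpha|$, on the ellipse. Put $v=bv^*$, where $b>0$ is a small constant. Then $|v|\le CR^{-1/2}$, so the segment from $\theta$ to $\theta+v$ lies in $B_n$ for large $n$. Fix any design. For each value of the data,
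\[
\sqrt{p_{\theta+v}}-\sqrt{p_\theta}=\frac12\int_0^1(\partial_v\log p_{\theta+sv})\sqrt{p_{\theta+sv}}\,ds.
\]
The Cauchy--Schwarz inequality and Theorem 3.2(i) give
\begin{equation}
\int\big(\sqrt{p_{\theta+v}}-\sqrt{p_\theta}\big)^2dy\le\frac14\int_0^1I_{\theta+sv}(v)\,ds\le Cb^2.
\end{equation}
The total variation distance between the two laws is at most the square root of the left side. It is therefore at most $1/3$ for small $b$. Under one of the two laws, any estimator then errs by at least $|\vartheta(\theta+v)-\vartheta(\theta)|/2$ with probability at least $1/3$. This proves (a).
\vsp
The smallest index is excluded from Theorem 5.1 because it has no optimal rate in this sense. Indeed, ${\rm Var}\,u(t,0)\asymp t^{1+H_1}$ as $t\to0$, so
\[
\frac{\log u(t,0)^2}{\log t}-1=H_1+O_P\Big(\frac1{|\log t|}\Big).
\]
A single exact reading at a small enough time thus gives $H_1$ to any prescribed accuracy. For our designs, Theorem 4.3 shows that the errors in $H_1$ and $\sigma_1^2$ are $O_P(n^{-1/2})$ and $O_P(n^{-1/2}\log\Omega)$.

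\section{Optimal rates for $H_j$ and $\sigma_j^2$ when the readings have errors}

The Chebyshev coefficients in Section 4 are exponentially large, so the one-sensor estimator needs very accurate readings. The following result shows that, for $d_j>1/4$, this cannot be avoided by another design or estimator.
\vsp
\NI{\bf Theorem 6.1} Let $\varepsilon=\varepsilon_n\in(0,1]$ and $L=L_n\in[0,n]$ be any sequences. If $d_j>1/4$, then the optimal rate at $\theta$ for both $H_j$ and $\sigma_j^2$ is
\[
R^{-1/2}=\Big(L+\sqrt{\min\{n,\log(n/\varepsilon^2)\}}\Big)^{-1/2}.
\]
It is attained by one sensor whenever $L\le\sqrt\Lambda$.
\vsp
\NI{\bf Proof:} For (a), take $v$ of length $bR^{-1/2}$ in the relevant coordinate. Then (5.1) holds by Theorem 3.2(ii), with a constant depending on $d_j$, and we conclude as before.

For (b), use only the scale $l=0$ of Section 4. With the array, read each point once. For fixed $k$, the errors in the at most $CR$ variables $X^{(k)}_{0,a}$ are independent and have bounded variances.

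With one sensor, read each of the at most $\Lambda$ points $\lfloor n/\Lambda\rfloor$ times and take averages. Each average has error variance at most $2\Lambda\varepsilon^2/n\le2\Lambda e^{-\Lambda}$. The coefficients $\tau_{a,i}$ alternate in sign, so $\sum_i|\tau_{a,i}|=T_a(3)\le6^p$. Since $p\le\Lambda/16$, the sum over $a$ of the error variances of the $X^{(k)}_{0,a}$ is at most $Cp^536^p\Lambda e^{-\Lambda}\le C$.

In both cases the error vector is independent of $u$. Its covariance matrix $\Sigma_k'$ is known and has norm at most $C$ and trace at most $CR$. Let $\tilde Q_k$ be $Q_{0,k}$ computed from the noisy readings, minus $R^{-1}{\rm tr}\,\Sigma_k'$. Then $E_\theta\tilde Q_k=\mu_{0,k}(\theta)$. By Theorem 4.1, the covariance matrix of the noisy variables also has norm at most $C$ and trace at most $CR$. Hence ${\rm Var}\,\tilde Q_k\le C/R$.

Let $\tilde\theta_n$ minimize $\max_k|\tilde Q_k-\mu_{0,k}(\theta')|$ over $\theta'\in\Theta$. Since $\mu_{0,k}\asymp1$, Theorem 4.2(i) gives
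\[
|\tilde\theta_n-\theta|\le C\max_k|\tilde Q_k-\mu_{0,k}(\theta)|=O_P(R^{-1/2}),
\]
uniformly in $\theta\in\Theta$. This proves (b).
\vsp
In particular, let $L$ be bounded and $d_j>1/4$. With errors of fixed size, the optimal rate is $(\log n)^{-1/4}$. The rate $n^{-1/4}$ of exact readings is attainable if and only if the errors are exponentially small in $n$.

The proofs of Theorems 2.1 and 3.1 use the form of $f$ only through (2.2) and the logarithmic growth of $M$. They apply equally to other stationary Gaussian sources with these properties, including continuous mixtures of fractional noises. We have not determined the best constants, nor the optimal rate under measurement error when $d_j\le1/4$. The sign count in Theorem 2.2 is specific to one space dimension.
\vsp
\NI{\bf References:}
\begin{description}
\item Al-Harby, A. and Mliki, E. (2026) Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices, arXiv:2609.16976.
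\item Arias-Castro, E., Cand\`es, E.J. and Davenport, M.A. (2013) On the fundamental limits of adaptive sensing, {\it IEEE Trans. Inform. Theory}, {\bf 59}, 472-481.
\item Avetisian, D. and Ralchenko, K. (2020) Ergodic properties of the solution to a fractional stochastic heat equation, with an application to diffusion parameter estimation, {\it Mod. Stoch. Theory Appl.}, {\bf 7}, 339-356.
\item Avetisian, D. and Ralchenko, K. (2021) Estimation of the Hurst and diffusion parameters in fractional stochastic heat equation, {\it Theory Probab. Math. Statist.}, {\bf 104}, 61-76.
\item Avetisian, D. and Ralchenko, K. (2023) Parameter estimation in mixed fractional stochastic heat equation, {\it Mod. Stoch. Theory Appl.}, {\bf 10}, 175-195.
\item Cai, C. and Shang, Y. (2026) Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation, arXiv:2601.02622.
\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913-934.
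\item Darrow, D. (2026) Sharp Gaussian approximation on the line, arXiv:2612.31705.
\item Hildebrandt, F. and Trabs, M. (2021) Parameter estimation for SPDEs based on discrete observations in time and space, {\it Electron. J. Stat.}, {\bf 15}, 2716-2776.
\item Kalai, A.T., Moitra, A. and Valiant, G. (2010) Efficiently learning mixtures of two Gaussians, {\it Proc. 42nd ACM Symposium on Theory of Computing}, 553-562.
\item Mies, F. and Podolskij, M. (2023) Estimation of mixed fractional stable processes using high-frequency data, {\it Ann. Statist.}, {\bf 51}, 1946-1964.
\item Mishura, Y. and Zili, M. (2018) {\it Stochastic Analysis of Mixed Fractional Gaussian Processes}, ISTE Press and Elsevier, London.
\item Pipiras, V. and Taqqu, M.S. (2000) Integration questions related to fractional Brownian motion, {\it Probab. Theory Related Fields}, {\bf 118}, 251-291.
\item Prakasa Rao, B.L.S. (2025) Parameter estimation for generalized mixed fractional stochastic heat equation, arXiv preprint, March 2025.
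\item van Zanten, H. (2007) When is a linear combination of independent fBm's equivalent to a single fBm?, {\it Stochastic Process. Appl.}, {\bf 117}, 57-70.
\end{description}
\end{document}
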